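\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf A}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{Birthday Bounds for the Fuchs Corollary on Large Atom Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ real atoms in $d$ dimensions and a sparse combination of them.
Basis Pursuit recovers the combination exactly when the Fuchs Condition holds,
that is, when a certain face of the polar polytope exists. The simpler Fuchs
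Corollary tests only whether the least squares point lies inside that face.
We ask how well this test can do on random representations when the atoms,
and their norms, may be designed freely. Let the number of nonzeros be uniform
on $1,\dots,k$, with uniformly random support and signs. We prove that success
with any fixed probability $\alpha>0$ requires
$d\ge c_\alpha\min\{k^2,\,k\log n/\log^2k\}$, while
$d=O(\min\{k^2,\,k\log n\})$ suffices for any fixed probability below one.
For $n\ge\exp(k\log^2k)$ the least dimension is therefore of order $k^2$,
although $O(k\log k)$ dimensions suffice for the Fuchs Condition for every $n$.
For atoms drawn from a compactly supported distribution without point masses
we find the exact optimum: the probability that most sign patterns on $k$ random
atoms give a dual feasible point is at most the probability that $k$ birthdays
are distinct in a year of $\lfloor d/2\rfloor$ days, and this is attained.
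\end{abstract}

\noindent\textbf{Keywords:} Sparse representations, Basis Pursuit, polar
polytopes, dual certificates, irrepresentable condition, Lasso.

\section{Introduction}

Let $\A=[\va_1,\dots,\va_n]$ be a real $d\times n$ matrix of atoms, which need
not have unit norm. Given $\vy=\A\vx_0$ with $\vx_0$ sparse, Basis Pursuit (BP)
\cite{CDS} looks for $\vx_0$ by solving
\[
 \min_{\vx}\|\vx\|_1\quad\text{such that}\quad \A\vx=\vy .
\]
The feasible set of the dual program is the \emph{polar polytope}
$P^*=\{\vc:|\va_j^T\vc|\le1\text{ for all }j\}$.

Let $\vx_0$ have support $S$ and signs $\sigma\in\{\pm1\}^S$, and let $\A_S$
consist of the columns in $S$. The \emph{Fuchs Condition} \cite{Fuchs} asks that
$\A_S$ have full column rank and that some $\vc$ satisfy
\begin{equation}\label{eq:fuchs}
 \A_S^T\vc=\sigma,\qquad |\va_j^T\vc|<1\quad(j\notin S).
\end{equation}
Plumbley \cite{Plumbley} showed that this is necessary as well as sufficient
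for $\vx_0$ to be the unique BP solution, and that the vectors $\vc$ in
\eqref{eq:fuchs} form the relative interior of a face of $P^*$.
In his terminology, the \emph{Fuchs Corollary} asks that \eqref{eq:fuchs} hold
at one particular point, the \emph{basis vertex}
$\vc=(\A_S^\dagger)^T\sigma$. We then say that $(S,\sigma)$ \emph{passes}.
Tropp's Exact Recovery Condition (ERC) \cite{Tropp} says that every sign pattern
on $S$ passes. In statistics the Fuchs Corollary is known as the irrepresentable
condition, and it governs sign recovery by the Lasso \cite{ZhaoYu,Wainwright}.

Plumbley separated the Condition from the Corollary by examples in two and three
dimensions, and mentioned the longer term aim of learning atom sets with
unconstrained norms. This suggests the question studied here. How much of the gap
between the two tests can be closed by a good choice of atoms?

\subsection{Recovery of most representations}

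Let $q_m(\A)$ be the fraction of the $\binom nm2^m$ signed supports of size $m$
that pass. Apart from the strictness of the inequality, this is the
irrepresentability curve of Tardivel and Bogdan \cite{TB}.

For standard Gaussian atoms, Wainwright \cite{Wainwright} found the threshold
$d\approx2m\log(n-m)$, and he obtained bounds of the same order for well
conditioned Gaussian ensembles; see also Dossal et al.\ \cite{Dossal}.
Cand\`es and Plan \cite{CP} gave sufficient conditions of order $m\log n$ for
incoherent dictionaries with small spectral norm. Stallrich et al.\
\cite{Stallrich} consider the problem of choosing the atoms to maximize the
probability of sign recovery. The lower bounds in this literature concern
particular ensembles. We know of no published bound that shows how the dimension
must grow with $n$ for \emph{every} atom set.

In fact the Gaussian order $k\log n$ is not always needed.

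\begin{theorem}[Upper bounds]\label{thm:upper}
Let $2\le k\le n$ and $0<\delta<1$. There is an absolute constant $C$ with the
following properties.
\begin{enumerate}
\item[(a)] Some set of $n$ unit norm atoms in dimension
$d\le C\min\{k^2/\delta,\ k\log(n/\delta)\}$ has $q_m\ge1-\delta$ for all $m\le k$.
\item[(b)] Some set of $n$ atoms in dimension $d\le Ck\log(k/\delta)$ satisfies the
Fuchs Condition on at least a fraction $1-\delta$ of the signed supports of each
size $m\le k$.
\end{enumerate}
\end{theorem}

These constructions are elementary. Our main result shows that (a) is nearly
the best possible.

\begin{theorem}[Lower bound for every atom set]\label{thm:main}
For each $\alpha>0$ there is $c_\alpha>0$ such that the following holds for all
$2\le k\le n$ and all real $d\times n$ matrices $\A$. If
$\frac1k\sum_{m=1}^kq_m(\A)\ge\alpha$, then
\begin{equation}\label{eq:main}
 d\ \ge\ c_\alpha\min\Bigl\{k^2,\ \frac{k\log n}{\log^2k}\Bigr\}.
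\end{equation}
\end{theorem}

Nothing is assumed about norms, coherence or conditioning, and the inequalities in
\eqref{eq:fuchs} may hold by arbitrarily small margins. The hypothesis does involve
a range of support sizes. Since $q_m$ need not decrease with $m$ \cite{TB}, we make
no claim about atom sets that work at a single size only.

For fixed success probability the two theorems determine the least dimension up to
a factor $O(\log^2k)$. If $\log n=k^\theta$ with $0<\theta\le1$, it is
$k^{1+\theta+o(1)}$. If $n\ge\exp(k\log^2k)$, it is $\Theta(k^2)$.
So on very large atom sets the Fuchs Corollary is limited to $O(\sqrt d)$ nonzeros
even for \emph{random} supports and signs, while the Fuchs Condition can reach
order $d/\log d$.

For a continuum of atoms we can give the exact answer. Let $\mu$ be a probability
measure on $\R^d$ with compact support $X$, and now put
$P^*=\{\vc:|\va^T\vc|\le1\text{ for all }\va\in X\}$. Call $k$ atoms
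\emph{certified} if they are linearly independent and more than half of their
$2^k$ basis vertices lie in $P^*$.

\begin{theorem}[Exact birthday bound]\label{thm:cont}
Let $d\ge2$ and $h=\lfloor d/2\rfloor$. If $\mu$ has compact support and no point
masses, then $k$ atoms drawn independently from $\mu$ are certified with
probability at most
\[
 \frac{h(h-1)\cdots(h-k+1)}{h^k}.
\]
The uniform measure on $h$ mutually orthogonal unit circles attains this for all $k$.
\end{theorem}

The closest earlier results here are those of Duval and Peyr\'e \cite{DP}, who
showed that on thin grids the Lasso typically activates neighbours of the true
atoms, and of Elvira et al.\ \cite{Elvira}, who found continuous dictionaries in
infinite dimensions on which ERC holds. Theorem~\ref{thm:cont} gives the largest
proportion of supports on which ERC can hold for a continuous dictionary in $\R^d$.

The paper is arranged as follows. Section~\ref{sec:examples} gives the
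constructions, and Section~\ref{sec:cont} treats continuous atom sets, where the
geometry is simplest. Sections~\ref{sec:profiles}--\ref{sec:count} prove
Theorem~\ref{thm:main}. Section~\ref{sec:lasso} transfers it to the Lasso.

\section{Atom sets of unlimited size}\label{sec:examples}

\subsection{Visualizing a crowded plane}

Place $M\ge3$ unit atoms in a plane, at angles that are multiples of $\pi/M$.
Then $P^*$ is a regular $2M$-gon. A single atom always passes, since it is the
midpoint of its own edge of $P^*$. But that edge has length only about $\pi/M$,
and two signed atoms pass only if they are neighbours. A plane can therefore hold
any number of atoms, provided that a support uses only one of them. With $h$
orthogonal planes, success becomes a birthday problem.

\subsection{The constructions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h=\lceil k^2/\delta\rceil$ and divide the $n$ indices as evenly as possible
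into $h$ groups. Two distinct random indices share a group with probability at most
$1/h$. So with probability at least $1-\delta$ a support of size $m\le k$ meets each
group at most once. Call such a support \emph{scattered}.

(a) Give the groups mutually orthogonal planes, and fill each plane with pairwise
non-parallel unit atoms. A scattered support is orthonormal. Any other atom is
correlated with at most one of its members, and that correlation is less than one
in magnitude. Hence all sign patterns pass, with $d=2h$.

The second bound is the standard one. Draw the atoms independently from the unit
sphere, with $d\ge Ck$. For fixed $(S,\sigma)$ the least singular value of $\A_S$
is at least $1/2$ except with probability $2e^{-cd}$. The basis vertex then has
$\|\vc\|_2^2\le4k$, so $\Pr(|\va_j^T\vc|\ge1)\le2e^{-d/(8k)}$ for each $j\notin S$.
Thus $\E\sum_{m\le k}(1-q_m)\le2k(e^{-cd}+ne^{-d/(8k)})$, which is at most $\delta$
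for some $d=O(k\log(n/\delta))$.

(b) Let $\pm\mathbf u_1,\dots,\pm\mathbf u_h$ be the vertices of a $k$-neighbourly
centrally symmetric polytope of dimension $O(k\log h)$ \cite{Donoho,LN}. These
vectors satisfy the Fuchs Condition on every signed support of size at most $k$
\cite{Plumbley}. Take $\mathbf v_1,\dots,\mathbf v_h\in\R^k$, any $k$ of which are
independent. Group $b$ consists of the atoms
$(\mathbf u_b\cos\theta,\mathbf v_b\sin\theta)$ for distinct angles
$\theta\in(0,\theta_0)$.

Consider a scattered support with groups $b_i$, angles $\theta_i$ and signs
$\sigma_i$. Let $\vc_0$ satisfy \eqref{eq:fuchs} for the vectors $\mathbf u_{b_i}$
and these signs. There is a point $(\vc_1,\vc_2)$ within $O(\theta_0)$ of
$(\vc_0,\mathbf0)$ with $\mathbf u_{b_i}^T\vc_1=\sigma_i\cos\theta_i$ and
$\mathbf v_{b_i}^T\vc_2=\sigma_i\sin\theta_i$. Its correlation with an atom of group
$b_i$ is $\sigma_i\cos(\theta-\theta_i)$. Its correlations with the other groups are
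below one in magnitude if $\theta_0$ is small. There are finitely many choices of
groups and signs, so one $\theta_0$ works for all of them.
\end{proof}

\section{Continuous atom sets}\label{sec:cont}

In this section we may assume that $X$ spans $\R^d$, so that $P^*$ is a convex body.
(Passing to the span of $X$ can only lower the dimension, and we keep the original
$h$.) For $\va\in X$ define the dual face and its linear span,
\[
 F_{\va}=\{\vc\in P^*:\va^T\vc=1\},\qquad H_{\va}=\spn F_{\va}.
\]

\subsection{Geometry of the dual faces}

\begin{lemma}\label{lem:facets}
Let $W\subseteq U$ be subspaces with $\dim U\le\dim W+1$. Then the atoms $\va\in U$
with $W+\R\va\subseteq H_{\va}$ form a $\mu$-null set.
\end{lemma}
\begin{proof}
The space $W+\R\va$ is either $W$ or $U$. So it is enough to show that, for a fixed
subspace $U\ne\{\mathbf0\}$, only countably many atoms $\va\in U$ have
$U\subseteq H_{\va}$. Project $P^*$ orthogonally onto $U$. For such an atom the image
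of $F_{\va}$ spans $U$ and lies in the supporting hyperplane $\va^T\vc=1$. This
hyperplane therefore defines a facet of the projected body. Distinct atoms give
distinct facets, and a convex body has only countably many facets.
\end{proof}

Join atoms $\va$ and $\vb$ by an edge if both lie in $H_{\va}\cap H_{\vb}$. The
condition $\vb\in H_{\va}$ defines a countable union of compact sets, so this graph
is measurable.

\begin{lemma}\label{lem:clique}
Certified atoms form a clique. With probability one, $h+1$ independent random atoms
do not form a clique.
\end{lemma}
\begin{proof}
A hyperplane contains at most half of $\{\pm1\}^k$. So the feasible basis vertices
of certified atoms $\va_1,\dots,\va_k$ span the same space as the atoms. Each such
vertex, or its negative, lies in $F_{\va_i}$. Hence every $H_{\va_i}$ contains all
$k$ atoms.

Suppose that $(h+1)$-cliques have positive probability. Draw $h+1$ groups of $d+1$
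independent atoms. By Jensen's inequality, applied to one group at a time, there is
positive probability that all pairs from different groups are joined. Consider such
an array, and let $U$ be its span. Fix a group, and let $W$ be the span of the other
groups. Some atom $\va$ of the fixed group lies in the span of the other $d$. For
this atom both $W$ and $U$ are determined by the rest of the array, $\va\in U$, and
$W+\R\va\subseteq H_{\va}$. By Lemma~\ref{lem:facets} and Fubini's theorem, almost
surely $\dim U\ge\dim W+2$. Each group thus adds at least two dimensions to the span
of all the others, and hence to the span of the preceding ones. This gives
$2(h+1)\le d$, a contradiction.
\end{proof}

\subsection{The birthday bound}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Zykov's theorem \cite{Zykov}, a graph on $N$ vertices with no $(h+1)$-clique has
at most $\binom hk(N/h)^k$ cliques of size $k$. Apply this to $N$ independent atoms,
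take expectations, divide by $\binom Nk$ and let $N\to\infty$. For orthogonal circles,
atoms from $k$ different circles are certified, and this event has exactly the stated
probability.
\end{proof}

\section{Correlation profiles}\label{sec:profiles}

For a finite atom set the faces $F_{\va}$ may be very thin without being degenerate,
and their widths may vary over arbitrarily many scales. We prove
Theorem~\ref{thm:main} in three steps. This section reduces the problem to linear
combinations of fixed vectors. Section~\ref{sec:thick} uses a birthday argument to
show that, if $d\ll k^2$, polynomial precision in a suitable norm is enough to
identify an atom. Section~\ref{sec:count} then describes order $k$ random atoms
using only $O(d\log^2k)$ bits.

A \emph{profile} is a vector $f=\A^T\vc\in\R^n$, with entries $f(j)$. The profiles
form a space $V$ of dimension at most $d$. Let $V(S)$ consist of those with
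$\vc\in\spn\A_S$. If $\A_S$ has full column rank, each $x\in\R^S$ extends to exactly
one profile in $V(S)$, namely
\[
 \I_Sx=\A^T(\A_S^\dagger)^Tx .
\]
Thus $(S,\sigma)$ passes when $|\I_S\sigma|<1$ outside $S$.

It costs nothing to allow a shift that does not depend on the signs. For uniform
$\sigma\in\{\pm1\}^S$ put
\[
 \varphi(S)=\max_{v\in\R^n}\ \Pr_\sigma\bigl(|\I_S\sigma+v|<1\text{ outside }S\bigr),
\]
with $\varphi(S)=0$ if $\A_S$ is rank deficient. Let $\varphi_m\ge q_m$ be the mean of
$\varphi(S)$ over $|S|=m$. We shall deduce \eqref{eq:main} from the weaker hypothesis
\begin{equation}\label{eq:hyp}
 \frac1k\sum_{m=1}^k\varphi_m\ge\alpha .
\end{equation}
This forces $\varphi_m>0$ for some $m\ge\alpha k$, so $d\ge\alpha k$. That already
gives \eqref{eq:main} if $k$ is bounded or $n<k^4$. From now on $n\ge k^4$, the
constant $\eps>0$ is small in terms of $\alpha$, and $k$ is large in terms of
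$\alpha$ and $\eps$. We write $\mu$ for the uniform measure on $\{1,\dots,n\}$.

\subsection{Consequences of random signs}

We use Kleitman's theorem \cite{Kleitman}: if $\nu$ vectors in a normed space have
norm at least $1$, then at most $\binom{\nu}{\lfloor\nu/2\rfloor}\le2^\nu/\sqrt{\nu+1}$
of their $2^\nu$ signed sums lie in any open ball of radius $1$.

\begin{lemma}\label{lem:signs}
Suppose $\varphi(S)\ge\beta$.
\begin{enumerate}
\item[(a)] Let $B_1,B_2,\dots$ be disjoint subsets of $S$. Let $\pi_b$ be the
probability that $\I_S(\sigma\mathbf1_{B_b})$ has an entry of magnitude at least $1$
outside $S$. Then $\sum_b\pi_b\le\beta^{-2}$.
\item[(b)] All but $\beta^{-2}$ of the profiles $\I_S\mathbf1_{\{i\}}$, $i\in S$, have
sup norm $1$. The squared Euclidean norms of those that do sum to at most
$Cn/\beta^2$, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use the sup norm outside $S$, and let $\nu$ count the blocks whose profile has
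norm at least $1$. Multiplying each block by a further random sign does not change the
law of $\sigma$. Kleitman's theorem therefore gives $\beta\le\E(1+\nu)^{-1/2}$. The
blocks are independent, so
\[
 \beta^2\le\E\frac1{1+\nu}=\int_0^1\prod_b(1-\pi_bx)\,dx\le\frac1{\sum_b\pi_b}.
\]
(b) The first claim is (a) for singletons. Fix $j\notin S$ and condition on the
exceptional signs. The remaining part of $(\I_S\sigma)(j)$ is a sum of independent
terms bounded by $1$, with variance $s_j^2$ say. By the Berry--Esseen theorem it lies
in any given interval of length $2$ with probability $O(1/s_j)$. So $s_j=O(1/\beta)$.
Sum over $j$, and add at most $n$ for the entries in $S$.
\end{proof}

\subsection{Fixing part of the support}

We now hold most of the support fixed and give it correlation zero. Given a set
$S_0$, call a sequence $T$ of indices \emph{sound} if $S_0$ and $T$ together list
linearly independent atoms, and for at least $99\%$ of the signs $\sigma$ on $T$ we
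have $|\I_{S_0\cup T}(0,\sigma)|<1$ outside $S_0\cup T$.

\begin{lemma}\label{lem:pins}
There are constants $\gamma,C_0>0$, depending on $\alpha$ but not on $\eps$, sets
$S_0$ and $J$ with $\mu(J)\ge\gamma$, and an integer $t$ with
$\gamma\lfloor\eps k\rfloor\le t\le\eps k$, such that:
\begin{enumerate}
\item[(a)] each $i\in J$ has a profile $w_i\in V(S_0\cup\{i\})$, vanishing on $S_0$, with
\[
 w_i(i)=\|w_i\|_\infty=1,\qquad \tfrac1n\|w_i\|_2^2\le C_0/k;
\]
\item[(b)] a sequence of $t$ independent uniform indices is sound with probability at
least $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta=\alpha/3$, $\gamma=\beta^2/100$ and $\ell=\lfloor\eps k\rfloor$. Let
$X_1,X_2,\dots$ be independent uniform indices and $S^m=\{X_1,\dots,X_m\}$. Let $G_m$
be the event that $|S^m|=m$ and $\varphi(S^m)\ge\beta$. By \eqref{eq:hyp} the mean of
$\Pr(G_m)$ over $m\le k$ is at least $\alpha-\beta-k^2/n\ge\beta$.

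Split the integers in $(\beta k/2,k]$ into at most $2k/\ell$ intervals of length at
most $\ell$. On one of them $\sum_m\Pr(G_m)\ge\beta\ell/4$, and hence
$\sum_{m,m'}\Pr(G_m\cap G_{m'})\ge\beta^2\ell^2/16$. Pairs with
$|m-m'|\le\gamma\ell$ contribute at most $\beta^2\ell^2/32$. So some $m<m'$ in this
interval satisfy $m'-m>\gamma\ell$ and $\Pr(G_m\cap G_{m'})\ge\beta^2/32$.

Put $S_0=S^{m-1}$, $T=(X_m,\dots,X_{m'})$ and $t=m'-m+1$. Let $J$ be the set of all
indices with property (a). Given the set $S^m$, of size $m$, the index $X_m$ is uniform
in it. Since $m>\beta k/2$, Lemma~\ref{lem:signs}(b) and Markov's inequality give
$\Pr(G_m,\ X_m\notin J)\le\beta^2/128$ for a suitable $C_0$.

Likewise $T$ is a uniform $t$-subset of $S^{m'}$, which has room for at least
$\beta/(4\eps)$ disjoint subsets of that size. By Lemma~\ref{lem:signs}(a), on $G_{m'}$
the mean fraction of failing signs on $T$ is at most $4\eps/\beta^3$. Hence
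$\Pr(G_{m'},\ T\text{ not sound})\le400\eps/\beta^3\le\beta^2/128$.

Therefore $\Pr(X_m\in J,\ T\text{ sound})\ge\beta^2/64\ge\gamma$. Fix a value of $S_0$
for which the conditional probability is at least $\gamma$.
\end{proof}

We keep $S_0$, $J$, $t$ and the profiles $w_i$ fixed until the end of
Section~\ref{sec:count}.

\subsection{Geometry of a sound support}

Soundness concerns sign vectors, but by convexity it extends to many other values on $T$.

\begin{lemma}\label{lem:norm}
Let $T$ be sound and let $U\subset T$ have one or two elements. There is a norm
$\|\cdot\|_U$ on $\R^{T\setminus U}$ with the following properties. (For a profile, we
apply the norm to its restriction.)
\begin{enumerate}
\item[(a)] If $f\in V(S_0\cup T)$ vanishes on $S_0$, $|f|\le1$ on $U$, and $\|f\|_U<1$,
then $|f|<1$ outside $U$.
\item[(b)] $\|x\|_U\le6\|x\|_2$.
\item[(c)] A centred Gaussian vector $\xi$ with covariance at most $s^2I$ has
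$\E\|\xi\|_U\le4s\sqrt{2\log 2t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be the set of $x\in(-2,2)^{T\setminus U}$ such that
$|\I_{S_0\cup T}(0,\sigma_U,x)|<1$ outside $S_0\cup T$ for every
$\sigma_U\in\{\pm1\}^U$. It is open, bounded, convex and symmetric, and it contains at
least $96\%$ of the sign vectors. Let $\|\cdot\|_U$ have open unit ball $K/2$.
Then (a) follows by convexity.

For random signs $\sigma$ we have $\E\|\sigma\|^2\le2(\E\|\sigma\|)^2$ in every
seminorm \cite{LO}. By the Paley--Zygmund inequality, $\|\sigma\|_U$ is at least half
its mean with probability at least $1/8$. As $\Pr(\|\sigma\|_U\ge2)\le0.04$, we get
$\E\|\sigma\|_U\le4$. Any $y$ in the dual unit ball then has
$\|y\|_2\le\sqrt2\,\E|y^T\sigma|\le4\sqrt2$, which gives (b).

For a standard Gaussian vector $g$, condition on the magnitudes of its entries. The
contraction principle \cite[Theorem 4.4]{LT} gives
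$\E\|g\|_U\le\E\|g\|_\infty\,\E\|\sigma\|_U\le4\sqrt{2\log2t}$. Finally $sg$ has the law
of $\xi$ plus an independent centred Gaussian vector, so (c) follows from Jensen's
inequality.
\end{proof}

\section{Thickness of the dual faces}\label{sec:thick}

\subsection{Few atoms disturb a given atom}

Put $\tau=1/(100\sqrt t)$. A profile $f$ \emph{peaks} at $i$ if $f(i)=\|f\|_\infty$.
For $i,l\in J$ we say that $l$ \emph{disturbs} $i$ if
\[
 w_i+s\tau w_l\ \text{ does not peak at $i$, for some $s\in\{\pm1\}$ with }s\,w_i(l)\le0.9 .
\]
This is the analogue of lying in the same crowded plane. The restriction on $s$ is
needed because $|w_i(l)|$ may be arbitrarily close to $1$.

\begin{lemma}\label{lem:birthday}
There are a constant $C_1=C_1(\alpha)\ge1$ and a set $J_1\subseteq J$, with
$\mu(J_1)\ge3\gamma/4$, such that each $i\in J_1$ is disturbed by at most $C_1n/t^2$
members of $J_1$.
\end{lemma}
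\begin{proof}
We first check that if $T$ is sound, $i\ne l$ lie in $T\cap J$, and
\begin{equation}\label{eq:clean}
 \textstyle\sum_{j\in T\setminus\{i,l\}}w_i(j)^2\le0.01,
\end{equation}
then $l$ does not disturb $i$. Let $f=w_i+s\tau w_l$ with $s\,w_i(l)\le0.9$. Then
$f(i)\ge1-\tau$, and $sf(l)\in[-1+\tau,\,0.9+\tau]$, so $|f(l)|\le f(i)$. For
$U=\{i,l\}$ we have $\|f\|_U\le6(0.1+\tau\sqrt t)<f(i)$. Lemma~\ref{lem:norm}(a), applied
to $f/f(i)$, shows that $f$ peaks at $i$. Note also that no atom disturbs itself.

Let $D=\lceil C_1n/t^2\rceil$ and prune $J$ as follows. While some remaining $i$ has at
least $D$ remaining disturbers, draw arcs from $i$ to $D$ of them. Then delete $i$,
together with every atom that has now received $D$ arcs. No more atoms are deleted for
the second reason than there have been steps. If the process stops within $\gamma n/8$
steps, what remains is a suitable $J_1$.

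Otherwise there are at least $\gamma nD/8$ arcs, and all in-degrees and out-degrees are
at most $D$. Let $T$ consist of $t$ independent uniform indices, and let $Z$ count the
ordered pairs of positions that carry an arc. Then $\E Z\ge\gamma C_1/9$. Considering
pairs that share a position gives
\[
 \operatorname{Var}Z\le(2+4tD/n)\,\E Z\le3\,\E Z,
\]
so $\Pr(Z\le\frac12\E Z)\le108/(\gamma C_1)$. Given an arc $(i,l)$ at two positions,
\eqref{eq:clean} fails with probability at most $100C_0t/k\le100C_0\eps$. So with
probability at least $1-200C_0\eps$, fewer than $\frac12\E Z$ of the arcs in $T$ violate
\eqref{eq:clean}. In a sound $T$ every arc violates it. Hence
\[
 \Pr(T\text{ sound})\le\frac{108}{\gamma C_1}+200C_0\eps<\gamma
\]
for large $C_1$ and small $\eps$. This contradicts Lemma~\ref{lem:pins}(b).
\end{proof}

\subsection{A scale for measuring errors}

If $d>\gamma t^2/(64C_1)$ then \eqref{eq:main} holds. So assume from now on that
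\begin{equation}\label{eq:small}
 d\le\gamma t^2/(64C_1).
\end{equation}
Put $\eta=2C_1/t^2$. Call a linear functional $u$ on $V$ \emph{mild} if
$\mu\{l\in J_1:|u(w_l)|>1\}\le\eta$, and define
\[
 L=\{f\in V:|u(f)|\le1\text{ for every mild }u\}.
\]
Each evaluation $f\mapsto f(j)$ is mild, so $L$ is a compact symmetric convex subset of
$[-1,1]^n$. It is a floating body in the sense of \cite{SW}, taken with respect to the
distribution of the $w_l$. The next lemma is a form of outlier removal; compare \cite{DV}.

\begin{lemma}\label{lem:float}
The set $J_2=\{i\in J_1:w_i\in tL\}$ has $\mu(J_2)\ge\gamma/2$.
\end{lemma}
\begin{proof}
Let $N=\lfloor1/(2\eta)\rfloor\le t^2$ and draw independent uniform indices
$X_0,\dots,X_N$. Put $v_p=w_{X_p}$ if $X_p\in J_1$, and $v_p=0$ otherwise. Call $p$
\emph{exposed} if some functional $u$ has $u(v_p)^2>\sum_{p'\ne p}u(v_{p'})^2$.
As $u$ varies, the vectors $(u(v_p))_p$ form a subspace of dimension at most $d$. Its
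orthogonal projector has diagonal entry above $1/2$ at each exposed $p$. So at most $2d$
positions are exposed.

If $X_0\in J_1\setminus J_2$, some mild $u$ has $|u(v_0)|>t$. With conditional probability
at least $1-N\eta\ge1/2$, all the other $|u(v_p)|$ are at most $1$, and then $0$ is exposed.
By symmetry and \eqref{eq:small},
$\mu(J_1\setminus J_2)\le4d/(N+1)\le8d\eta\le\gamma/4$.
\end{proof}

\subsection{Identifying an atom}

We say that a profile $f$ \emph{points to} $i\in J_1$ if
\begin{equation}\label{eq:points}
 f(i)\ge\tfrac12\qquad\text{and}\qquad
 |f(j)-f(i)w_i(j)|<\tfrac14\bigl(1-|w_i(j)|\bigr)\quad\text{for all }j\ne i .
\end{equation}
The margins on the right may be arbitrarily small. Even so, an error of inverse polynomial
size in the scale of $L$ cannot change the atom.

\begin{lemma}\label{lem:identify}
If $f$ points to $i$, $f'$ points to $j$, and $f-f'\in t^{-1}L$, then $i=j$.
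\end{lemma}
\begin{proof}
Suppose $i\ne j$. Let $u(x)=x(i)-x(j)$ and $\Delta=2-w_i(j)-w_j(i)$. By \eqref{eq:points},
$\Delta>0$, $u(f)\ge(1-w_i(j))/4$ and $-u(f')\ge(1-w_j(i))/4$. Hence
\begin{equation}\label{eq:gap}
 u(f-f')\ge\Delta/4 .
\end{equation}
Let $l\in J_1$ disturb neither $i$ nor $j$, and let $s\in\{\pm1\}$. We claim that
$s\tau u(w_l)\ge-\Delta$.

If $s\,w_i(l)\le0.9$, then $w_i+s\tau w_l$ peaks at $i$, so $s\tau u(w_l)\ge-(1-w_i(j))$.
If $-s\,w_j(l)\le0.9$, then $w_j-s\tau w_l$ peaks at $j$, so $s\tau u(w_l)\ge-(1-w_j(i))$.
If neither case applied, \eqref{eq:points} would give $sf(l)>0.4$ and $sf'(l)<-0.4$.
This is impossible, because $\|f-f'\|_\infty\le1/t$. The claim follows.

By Lemma~\ref{lem:birthday}, the functional $\tau u/\Delta$ is therefore mild. So
$|u(f-f')|\le\Delta/(\tau t)=100\Delta/\sqrt t$, contradicting \eqref{eq:gap}.
\end{proof}

\section{Counting the supports}\label{sec:count}

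We would like to describe many atoms at once by a few profiles. We borrow the spreading
codes of code division multiple access \cite{Verdu}. Let $r=\lceil C_2\log t\rceil$, where
$C_2$ is a large absolute constant, and give position $p$ a code $g_p\in\R^r$. From
profiles $y_1,\dots,y_r$ we form
\begin{equation}\label{eq:despread}
 f_p=\|g_p\|_2^{-2}\sum_{\rho=1}^rg_p(\rho)\,y_\rho\qquad(p=1,\dots,t).
\end{equation}

\begin{lemma}\label{lem:spread}
Let $\gamma_1=\gamma^2/64$. There are codes $g_1,\dots,g_t$, with $\|g_p\|_2\ge1$, such
that at least $\gamma_1n^t$ sequences $T=(X_1,\dots,X_t)$ have the following property.
For some $y_1,\dots,y_r\in t^4L$, the profile $f_p$ points to $X_p$ for at least
$\gamma_1t$ positions $p$.
\end{lemma}
\begin{proof}
Take $T$ at random and let $\Pi=\{p:X_p\in J_2\}$. Write the matrix
$(w_{X_p}(X_{p'}))_{p\in\Pi,\,p'\le t}$ as $I_\Pi+M$, where $I_\Pi$ consists of the rows of
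the $t\times t$ identity indexed by $\Pi$. By Lemma~\ref{lem:pins}(a),
$\E\|M\|_F^2\le C_0\eps t$. By Lemmas~\ref{lem:pins}(b) and~\ref{lem:float}, with
probability at least $\gamma/2$,
\[
 T\text{ is sound},\qquad|\Pi|\ge\gamma t/4,\qquad\|M\|_F^2\le4C_0\eps t/\gamma .
\]
Fix such a $T$.

\emph{Removing large singular values.} Let $Q$ be the orthogonal projector of $\R^\Pi$
onto the eigenvectors of $MM^T$ with eigenvalue at most $1$. For $p\in\Pi$ put
$z_p=\sum_{p'\in\Pi}Q_{pp'}w_{X_{p'}}$. These profiles lie in $V(S_0\cup T)\cap t^2L$ and
vanish on $S_0$. Their values on $T$ are the rows of $\Theta=Q(I_\Pi+M)$. Since $I-Q$ has
rank at most $\|M\|_F^2$,
\[
 \|\Theta\|_{\mathrm{op}}\le2,\qquad\|\Theta-I_\Pi\|_F\le2\|M\|_F .
\]
Let $\kappa=1/100$. Call $p\in\Pi$ \emph{clean} if row $p$ of $M$ and row $p$ of
$\Theta-I_\Pi$ both have Euclidean norm at most $\kappa$. At most $5\|M\|_F^2/\kappa^2$
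positions in $\Pi$ are not clean. For small $\eps$, at least $\gamma t/8$ are clean.

\emph{Spreading.} Let the codes be independent standard Gaussian vectors, and put
\[
 y_\rho=\sum_{p\in\Pi}g_p(\rho)z_p .
\]
With probability $1-o(1)$ the codes are \emph{regular}, meaning that all their entries are
at most $t$ in magnitude and all $\|g_p\|_2^2\ge r/2$. In that case $y_\rho\in t^4L$.

Fix a clean $p$, write $i=X_p$ and $U=\{i\}$, and condition on a value of $g_p$ with
$\|g_p\|_2^2\ge r/2$. Then $f_p=z_p+\xi$, where $\xi$ is a combination of the other
$z_{p'}$ with independent $N(0,\|g_p\|_2^{-2})$ coefficients. On $T$, the vector $\xi$ has
covariance at most $(8/r)I$. By Lemma~\ref{lem:norm}(c) and Markov's inequality, if $C_2$ is
large then with probability at least $3/4$
\[
 \|\xi\|_U\le\kappa\qquad\text{and}\qquad|\xi(i)|\le\kappa .
\]
On this event $|f_p(i)-1|\le2\kappa$. Lemma~\ref{lem:norm}(b) gives $\|w_i\|_U\le6\kappa$
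and $\|z_p-w_i\|_U\le12\kappa$. So the profile $e=f_p-f_p(i)w_i$ has $e(i)=0$ and
\[
 \|e\|_U\le12\kappa+\kappa+2\kappa\cdot6\kappa\le14\kappa .
\]
Thus $\|w_i\pm4e\|_U\le62\kappa<1$. Lemma~\ref{lem:norm}(a) now gives
$|w_i(j)|+4|e(j)|<1$ for all $j\ne i$, so $f_p$ points to $i$.

\emph{Fixing the codes.} For each such $T$ and each clean $p$, with probability at least
$1/2$ the codes are regular and $f_p$ points to $X_p$. Averaging over $T$, some regular
choice of codes gives a mean of at least
$\frac\gamma2\cdot\frac{\gamma t}8\cdot\frac12=2\gamma_1t$ successful positions. No sequence
has more than $t$. So at least a fraction $\gamma_1$ of the sequences have at least
$\gamma_1t$.
\end{proof}

The last step is a volume count, of the kind used for neighbourly polytopes in \cite{LN}
and for stable sparse recovery in \cite{DIPW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume \eqref{eq:small}. Since $\dim L\le d$, the set $t^4L$ can be covered by
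$(1+4t^6)^d\le t^{7d}$ translates of $\frac12t^{-2}L$. Label each sequence in
Lemma~\ref{lem:spread} by its set of successful positions, together with a translate
containing $y_\rho$ for each $\rho$. There are at most $2^tt^{7dr}$ labels.

Suppose two sequences have the same label. Then $y_\rho-y'_\rho\in t^{-2}L$ for all
$\rho$. The coefficients in \eqref{eq:despread} have absolute sum at most $\sqrt r\le t$,
so $f_p-f'_p\in t^{-1}L$. By Lemma~\ref{lem:identify} the sequences agree at every
successful position. Hence
\[
 \gamma_1n^t\le2^t\,t^{7dr}\,n^{(1-\gamma_1)t}.
\]
For large $k$ this gives $7dr\log t\ge\frac12\gamma_1t\log n$. Since
$\gamma\lfloor\eps k\rfloor\le t\le k$ and $r=O(\log k)$, we obtain
$d\ge c_\alpha k\log n/\log^2k$.
\end{proof}

\section{Noisy signals and the Lasso}\label{sec:lasso}

\begin{corollary}
Let $2\le k\le n$. Choose $m$ uniformly from $1,\dots,k$, and let $\vx_0$ have a uniformly
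random signed support of size $m$ and arbitrary nonzero magnitudes. Let
$\vy=\A\vx_0+\mathbf e$, where $\mathbf e$ is independent white Gaussian noise of any
positive variance, and fix $\lambda>0$. Suppose that with probability at least $\alpha$ the
function $\frac12\|\vy-\A\vx\|_2^2+\lambda\|\vx\|_1$ has a unique minimizer with the same
signed support as $\vx_0$. Then \eqref{eq:main} holds.
\end{corollary}
\begin{proof}
Let $\hat\vx$ be such a minimizer, with signed support $(S,\sigma)$, and put
$\vc=(\vy-\A\hat\vx)/\lambda$. Optimality gives $\vc\in P^*$ and $\A_S^T\vc=\sigma$.
Uniqueness forces $\A_S$ to have full column rank. Hence
\[
 \vc=(\A_S^\dagger)^T\sigma+(I-\A_S\A_S^\dagger)\mathbf e/\lambda .
\]
Consider $j\notin S$ with $|\va_j^T\vc|=1$. If $\va_j\notin\spn\A_S$, this has probability
zero. If $\va_j\in\spn\A_S$, a little weight can be moved onto $\va_j$ without changing the
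fit or the $\ell_1$ norm, contrary to uniqueness. So almost surely
$|\I_S\sigma+v|<1$ outside $S$, where $v=\A^T(I-\A_S\A_S^\dagger)\mathbf e/\lambda$ does not
depend on $\sigma$. This gives \eqref{eq:hyp}, which is all that the proof of
Theorem~\ref{thm:main} used.
\end{proof}

The bound does not weaken as the noise variance tends to zero. It is caused by the other
atoms of the support, which push the basis vertex off a thin face of $P^*$.

\section{Conclusions}

We have asked how far the design of the atoms can bring the Fuchs Corollary towards the
Fuchs Condition, for random signed supports of size up to $k$. Up to a factor
$O(\log^2k)$ in the dimension, nothing beats the better of two simple designs: random atoms,
which need order $k\log n$ dimensions, and orthogonal planes, which need order $k^2$. When
$n\ge\exp(k\log^2k)$ the planes are optimal up to a constant. For continuous atom sets, in
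the sense of Theorem~\ref{thm:cont}, they are exactly optimal.

Two questions remain. The first is whether the factor $\log^2k$ can be removed from
\eqref{eq:main}. Because of it, the bound goes beyond the trivial order $k$ only when
$\log n$ is large compared with $\log^2k$. The second is whether success at one support size,
rather than on average over sizes up to $k$, already implies the bound for finite atom sets.

\end{document}
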